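# DICTIONARY IDENTIFIABILITY FROM TWO RANDOM TEST POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gribonval and Schnass showed that an orthonormal basis of $\mathbb{R}^K$ is, with high probability, a strict local minimum of the $\ell^1$ dictionary learning criterion once the number of random sparse training signals is proportional to $K$. This note gives a short, self-contained proof. The directional derivative of the criterion is compared at two random points, which reduces the problem to a single scalar Chernoff bound. No Kashin representation, net, matrix norm or uniform deviation inequality is needed. For $N$ signals whose coefficients are set to zero with probability $p$, the failure probability is at most $2K4^{K-1}\exp(-cp^2(1-p)N)$. This implies the original bound and also holds for Laplacian coefficients.

## 1. INTRODUCTION

Dictionary learning starts from signals $Y=\mathbf{\Phi}X$ with sparse coefficients $X$ and tries to recover the dictionary $\mathbf{\Phi}$. A popular criterion prefers the dictionary in which the coefficients have the smallest $\ell^1$ norm. The least one can ask of it is that the true dictionary be a local minimum, and one would like to know how many signals this takes.

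Gribonval and Schnass [5] answered this question for orthonormal bases, building on [6]. Their $K\times N$ matrix $X$ has independent subgaussian entries, each set to zero with probability $p$. For $p$ bounded away from one and $A$ large enough, their main result says that if

$$N\ge (K-1)\,p^{-2-\frac1{K-1}}A, \tag{1}$$

then their local identifiability condition fails with probability at most

$$C\,(4\log A)^K A^{-(K-1)}. \tag{2}$$

The proof sketched there places a random vector inside a random image of a cube. It counts the zeros in each row of $X$, bounds the length of the vector in the Gaussian case, and shows that the image of the cube contains a large ball. The last step combines three results of Lyubarskii and Vershynin [8], on tight frames, uncertainty principles and Kashin representations, with a splitting of $X$ into blocks.

Later work has concentrated on more general dictionaries. The journal paper [7] treats incoherent bases with Bernoulli–Gaussian coefficients, and again estimates the vector and the inscribed ball separately. Wu and Yu [13] and Wang, Wu and Yu [12] found essentially sharp conditions for oblique bases. All three papers state sample sizes of order $K\log K$. The hard part of such an analysis is to control all directions at once. The usual tools are a net with an approximation step, as in [4, 3], or symmetrisation and Talagrand's contraction principle, as in Adamczak's short treatment of a related dictionary recovery problem [1].

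Here we avoid uniform estimates. If there is a bad direction, then moving along it never increases the directional derivative of the criterion, wherever one starts. Two independent random points detect this with probability at least $\frac12 4^{-(K-1)}$, so it is enough to study a fixed pair of points.

Replacing a union bound by an average over a random parameter is the idea of the PAC-Bayesian method [2, 10, 9], and our volume ratio plays the part of the cardinality of a net. The step we have not found elsewhere is the comparison with a second random point, which leaves no smoothing or approximation error to estimate. No result of the cited papers is used in the proofs.

## 2. THE $\ell^1$ LEARNING CRITERION

Throughout, $K\ge2$ and $X=(x_{kn})$ is a real $K\times N$ matrix with rows $x_k$ and columns $x^n$. We write $\|X\|_1=\sum_{k,n}|x_{kn}|$. The training signals are $Y=\mathbf{\Phi}X$, where $\mathbf{\Phi}$ is an orthogonal matrix. A candidate basis $\mathbf{\Phi}'$ represents them with coefficients $(\mathbf{\Phi}')^{-1}Y$, so the learning problem is

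$$\min_{\mathbf{\Phi}'}\ \|(\mathbf{\Phi}')^{-1}\mathbf{\Phi}X\|_1. \tag{3}$$

As in [5], the candidates are all invertible matrices whose columns have unit Euclidean norm. They need not be orthogonal.

## 3. LOCAL IDENTIFIABILITY CONDITION

Delete row $k$ of $X$. Collect the columns with $x_{kn}\ne0$ in a matrix $X_k$ and the others in $\bar X_k$, and let $s_k$ be the row of signs of the nonzero $x_{kn}$. The condition studied in [5] is that, for every $k$, some vector $d_k$ satisfies

$$\bar X_kd_k=X_ks_k^T,\qquad \|d_k\|_\infty<1. \tag{4}$$

We work with a dual form. Let $H_k\cong\mathbb{R}^{K-1}$ be the space of vectors in $\mathbb{R}^K$ whose $k$-th entry is zero. For $v\in H_k$ put

$$f_{kn}(v)=\begin{cases}|\langle v,x^n\rangle| & \text{if } x_{kn}=0,\\ \operatorname{sign}(x_{kn})\,\langle v,x^n\rangle & \text{if } x_{kn}\ne0,\end{cases}$$

$$F_k(v)=\sum_{n=1}^N f_{kn}(v)=\|\bar X_k^Tv\|_1+\langle X_ks_k^T,v\rangle .$$

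Thus $F_k(v)$ is the right derivative of $\|x_k+t\,v^TX\|_1$ at $t=0$. The function $F_k$ is *sublinear*, meaning subadditive and positively homogeneous. Our condition is

$$F_k(v)>0\quad\text{for all } k \text{ and all } v\in H_k\setminus\{0\}. \tag{5}$$

**Lemma 3.1** *If (5) holds, then so does (4), and for every orthogonal $\mathbf{\Phi}$ problem (3) has a strict local minimum at $\mathbf{\Phi}'=\mathbf{\Phi}$.*

This lemma is known: (5) is condition (SC) of [7] for an orthonormal basis. A direct proof is included in the appendix.

## 4. RANDOM SPARSE COEFFICIENTS

### 4.1 The model

Let $0<p<1$ and $q=1-p$. We take $x_{kn}=z_{kn}w_{kn}$ with all factors independent. Each $z_{kn}$ is $0$ with probability $p$ and $1$ otherwise. The $w_{kn}$ are copies of a centred variable $w$ of variance one such that

$$\mathbb{E}\,e^{|w|/b}\le2\quad\text{for some } b\ge1. \tag{6}$$

This includes the Laplacian distribution, which was left open in [5]. It also includes the model of [5], where

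$$\mathbb{P}(|w|>u)\le\exp(1-u^2/\beta^2)\quad\text{for all } u>0. \tag{7}$$

Indeed $1-s^2\le2-2s$, so with $b=\max(1,5\beta)$ we get

$$\mathbb{E}\,e^{|w|/b}=1+\int_0^\infty e^t\,\mathbb{P}(|w|>bt)\,dt\le1+\int_0^\infty e^{2-9t}\,dt<2.$$

### 4.2 Geometric insight

Following [13, 12], we measure vectors in the norm

$$\|v\|:=\mathbb{E}\,|\langle v,x^1\rangle| .$$

It is a norm because $\mathbb{E}\langle v,x^1\rangle^2=q\|v\|_2^2$. For $v\in H_k$ the variable $\langle v,x^n\rangle$ is centred and independent of $x_{kn}$. Hence

$$\mathbb{E}f_{kn}(v)=\mathbb{P}(x_{kn}=0)\,\|v\|,\qquad \mathbb{P}(x_{kn}=0)\ge p. \tag{8}$$

So $F_k$ should be larger at a point far from the origin than at a point near it.

Now suppose that $F_k(h)\le0$ for some $h\ne0$, scaled so that $\|h\|=3$. Then $F_k(h+v)\le F_k(v)$ for every $v$. In the language of convex analysis, $h$ is a direction of recession [11, Section 8]. One bad direction therefore produces a whole ball of distant points at which $F_k$ is no larger than at the corresponding points of the unit ball. Such a ball is big enough to be found by sampling.

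### 4.3 The two steps

The first step makes this observation quantitative. It does not involve the model.

**Lemma 4.1** *Let $F$ be a random sublinear function on an $m$-dimensional real normed space. Suppose that*

$$\mathbb{P}\big(F(v)\le F(v')\big)\le\delta$$

*for every fixed pair with $2\le\|v\|\le4$ and $\|v'\|\le1$. Then*

$$\mathbb{P}\big(F(h)\le0\text{ for some }h\ne0\big)\le2\cdot4^m\,\delta .$$

The second step supplies $\delta$. It is a tail bound for one sum of $N$ i.i.d. real random variables.

**Lemma 4.2** *In the model of Section 4.1, let $c=(480\,b^4)^{-2}$. For fixed $v,v'\in H_k$ with $2\le\|v\|\le4$ and $\|v'\|\le1$,*

$$\mathbb{P}\big(F_k(v)\le F_k(v')\big)\le\exp(-c\,p^2qN).$$

Both lemmas are proved in full in the appendix.

## 5. QUANTITATIVE BEHAVIOUR

Apply Lemmas 4.1 and 4.2 to $F_k$, with $m=K-1$, and sum over the $K$ values of $k$. This bounds the probability that (5) fails, and Lemma 3.1 then gives the main result.

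**Theorem 5.1** *Let $X$ follow the model of Section 4.1, with $K\ge2$, $N\ge1$ and $0<p<1$, and let $c=(480\,b^4)^{-2}$. Except with probability at most*

$$2K\,4^{K-1}\exp\big(-c\,p^2(1-p)N\big), \tag{9}$$

*condition (4) holds and, for every orthogonal $\mathbf{\Phi}$, problem (3) has a strict local minimum at $\mathbf{\Phi}'=\mathbf{\Phi}$.*

**Corollary 5.2 (the theorem of [5])** *Assume (7) and $0<p\le p_0<1$. There is $A_0$, depending only on $\beta$ and $p_0$, such that if $A\ge A_0$ and (1) holds, then the failure probability in Theorem 5.1 is at most $A^{-(K-1)}$. In particular it is at most (2), with $C=1$.*

**Proof:** By (1) we have $p^2N\ge(K-1)A$. Since $2K\le4^{K-1}$, the bound (9) is at most $\big(16\,e^{-c(1-p_0)A}\big)^{K-1}$. Choose $A_0\ge2$ so that $16\,e^{-c(1-p_0)A}\le1/A$ for all $A\ge A_0$. $\square$

The decay in $A$ is thus exponential rather than polynomial, and the factor $p^{-1/(K-1)}$ in (1) is not needed. The exponent $2\le\gamma\le3$ in the sample size $Kp^{-\gamma}$ of [5] can be taken to be $2$ in every dimension.

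The restrictions $p\le p_0$ and $A\ge A_0$ enter [5] in its appendix, through Lemma A.1 and the proofs of P2 and P3. They cannot be removed. To see this, take $w=\pm1$. With probability $(1-p)^2p^{N-1}$, the entries $x_{11}$ and $x_{21}$ are nonzero and the rest of the second row vanishes. Then (4) has no solution for $k=1$. Given any $A\ge9$, choose $p$ so close to one that $p^{A/p^3}>4\log A/A$, and let $N=\lceil(K-1)A/p^3\rceil$. Then (1) holds, but for any constant $C$ the failure probability exceeds (2) when $K$ is large.

## 6. CONCLUSION

Local identifiability of an orthonormal basis from a number of samples linear in the dimension follows from sublinearity, the ratio of the volumes of two balls, and a Chernoff bound. The two terms of $F_k$ are never separated, so the number of zeros in a row, the length of $X_ks_k^T$ and the shape of the projected cube never have to be estimated. We have not tried to optimise the constants.

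For an oblique basis, the condition in [7] differs from (5) only by a linear term. Lemma 4.1 therefore still applies, and it may shorten the finite sample arguments of [7, 13] as well. We do not pursue this here.

## A. PROOFS

**Proof (Lemma 3.1):** Put $u=X_ks_k^T$ and $Z=\{\bar X_kd:\|d\|_\infty\le1\}$. For $v\neq0$, the inequality $F_k(-v)>0$ reads

$$\langle u,v\rangle<\|\bar X_k^Tv\|_1=\max_{y\in Z}\,\langle y,v\rangle .$$

No hyperplane separates $u$ from the convex set $Z$, even weakly, so $u$ is an interior point of $Z$. Hence $(1+\varepsilon)u\in Z$ for some $\varepsilon>0$, which gives (4).

Now let $\mathbf{\Phi}'$ be close to $\mathbf{\Phi}$, so that $M=(\mathbf{\Phi}')^{-1}\mathbf{\Phi}$ is close to the identity. Write row $k$ of $M$ as $t_ke_k+v^k$, with $t_k>0$ and $v^k\in H_k$ small. This row has inner product one with column $k$ of $M^{-1}=\mathbf{\Phi}^T\mathbf{\Phi}'$, which is a unit vector. Therefore $t_k^2+\|v^k\|_2^2\ge1$, and so $t_k\ge\min(1,t_k^2)\ge1-\|v^k\|_2^2$. Summing the inequalities

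$$|t_kx_{kn}+\langle v^k,x^n\rangle|\ge t_k|x_{kn}|+f_{kn}(v^k)$$

over $k$ and $n$ gives

$$\|MX\|_1-\|X\|_1\ge\sum_k\Big(F_k(v^k)-\|x_k\|_1\,\|v^k\|_2^2\Big).$$

By (5) and compactness, $F_k(v)\ge\rho\|v\|_2$ for some $\rho>0$. For $\mathbf{\Phi}'$ close enough to $\mathbf{\Phi}$, the right side is therefore positive unless every $v^k$ is zero. In that case $M^{-1}$ is a positive diagonal matrix with unit columns, so $\mathbf{\Phi}'=\mathbf{\Phi}$. $\square$

**Proof (Lemma 4.1):** Let $B$ be the closed unit ball. Draw $V$ uniformly from $4B$ and $V'$ uniformly from $B$, independently of each other and of $F$. Consider the event

$$E=\{\,\|V\|\ge2\ \text{ and }\ F(V)\le F(V')\,\}.$$

Conditioning on $(V,V')$ shows that $\mathbb{P}(E)\le\delta$.

Now condition on $F$ instead, and suppose that $F(h)\le0$ for some $h\ne0$. Scale $h$ so that $\|h\|=3$. The ball $h+B$ lies in the shell $2\le\|v\|\le4$, and $V$ falls in this ball with probability $4^{-m}$. Given that it does, $V-h$ and $V'$ are independent and uniform on $B$. By symmetry, $F(V-h)\le F(V')$ then has probability at least $1/2$. When this happens,

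$$F(V)\le F(V-h)+F(h)\le F(V'),$$

so $E$ occurs. Averaging over $F$ gives

$$\tfrac12\,4^{-m}\;\mathbb{P}\big(F(h)\le0\text{ for some }h\ne0\big)\le\mathbb{P}(E)\le\delta.\qquad\square$$

**Proof (Lemma 4.2):** We use the computation behind Bernstein's inequality. Let

$$\psi(t)=e^{|t|}-1-|t|=\sum_{j\ge2}|t|^j/j!\,.$$

For $|\lambda|\le1$ the power series gives $e^{\lambda t}\le1+\lambda t+\lambda^2\psi(t)$. Hence, for any integrable random variable $\xi$,

$$\mathbb{E}\,e^{\lambda\xi}\le\exp\big(\lambda\,\mathbb{E}\xi+\lambda^2\,\mathbb{E}\psi(\xi)\big),\qquad|\lambda|\le1. \tag{10}$$

*One column.* Let $\|a\|_2\le1$ and $\xi=\langle a,x^n\rangle/b$. By (6), the independent centred variables $x_{\ell n}/b$ satisfy $\mathbb{E}\psi(x_{\ell n}/b)\le q$. Applying (10) to each of them gives $\mathbb{E}e^{\pm\xi}\le e^q\le1+2q$. Since $\psi(t)\le e^t+e^{-t}-2$, it follows that

$$\mathbb{E}\,\psi\big(\langle a,x^n\rangle/b\big)\le4q\qquad\text{for }\|a\|_2\le1. \tag{11}$$

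If $\|a\|_2=1$, then the Cauchy–Schwarz inequality and $|t|^3\le6\psi(t)$ give

$$q^2/b^4=(\mathbb{E}\xi^2)^2\le\mathbb{E}|\xi|\cdot\mathbb{E}|\xi|^3\le24q\,\|a\|/b .$$

With $\mu=1/(24b^4)$, homogeneity yields

$$\mu qb\,\|a\|_2\le\|a\|\qquad\text{for all }a\in\mathbb{R}^K. \tag{12}$$

*The sum.* Consider the i.i.d. variables

$$\zeta_n=\tfrac{\mu q}{5}\big(f_{kn}(v)-f_{kn}(v')\big),\qquad 1\le n\le N.$$

Since $\|v\|-\|v'\|\ge1$, (8) gives $\mathbb{E}\zeta_n\ge\mu pq/5$. Also $|\zeta_n|\le|\langle a,x^n\rangle|/b$ for $a=\mu qb\,(v-v')/5$. By (12), $\|a\|_2\le\|v-v'\|/5\le1$, so (11) gives $\mathbb{E}\psi(\zeta_n)\le4q$. Take $\lambda=\mu p/40\le1$. Markov's inequality and (10) now yield

$$\mathbb{P}\Big(\sum_n\zeta_n\le0\Big)\le\big(\mathbb{E}e^{-\lambda\zeta_1}\big)^N\le\exp\Big(N\big(4q\lambda^2-\lambda\mu pq/5\big)\Big)=\exp\Big(-\frac{\mu^2p^2qN}{400}\Big).$$

This is the claim, because $\mu^2/400=c$. $\square$

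## REFERENCES

[1] R. Adamczak. A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. arXiv:1601.02049, 2016.

[2] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 39(5):2766–2794, 2011.

[3] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3):253–263, 2008.

[4] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139:53–94, 1977.

[5] R. Gribonval and K. Schnass. Dictionary identifiability from few training samples. In *Proc. European Signal Processing Conference (EUSIPCO)*, 2008.

[6] R. Gribonval and K. Schnass. Some recovery conditions for basis learning by $\ell^1$-minimization. In *Proc. ISCCSP*, St. Julians, Malta, 2008.

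[7] R. Gribonval and K. Schnass. Dictionary identification – sparse matrix-factorisation via $\ell_1$-minimisation. *IEEE Transactions on Information Theory*, 56(7):3523–3539, 2010. arXiv:0904.4774.

[8] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56(7):3491–3501, 2010.

[9] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. arXiv:1912.10754, 2019.

[10] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] Y. Wang, S. Wu, and B. Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. arXiv:1902.08380, 2019.

[13] S. Wu and B. Yu. Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition. arXiv:1505.04363, 2015.
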